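\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The optimal convergence exponent in the symbol formula for the spectral relative error of discretized elliptic operators with smooth coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

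\begin{abstract}
Let $\cL$ be a second order elliptic operator with smooth coefficients and Dirichlet conditions on a bounded Lipschitz domain of $\R^d$. We discretize it on a grid of step $1/n$ by a symmetric, consistent and elliptic scheme with a fixed stencil, and we call $\cE_n$ the largest relative error among all the computed eigenvalues. A formula of Bianchi expresses the limit $\cE$ of $\cE_n$ through the monotone rearrangement of the spectral symbol.

We show that this formula can fail under the distributional hypotheses of its original statement. For the schemes above we prove it with a remainder: $|\cE_n-\cE|\le cn^{-2/3}$ if $\cE>0$, with an extra factor $(\log n)^{2/3}$ if $\cE=0$. The exponent is optimal in every dimension, and the symbol may have degenerate critical points. If the symbol has a single, uniformly nondegenerate maximum in the frequency variable, then it predicts the relative error of every eigenvalue within $c(\log n/n)^{2/3}$.
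\end{abstract}

\section{Introduction}

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of a positive self-adjoint differential operator $\cL$, and let $\lambda^{(n)}_1\le\dots\le\lambda^{(n)}_{d_n}$ be those of a discretization $\cL^{(n)}$, for instance by Finite Differences (FD) or Isogeometric Analysis (IgA). In vibration and wave problems the inaccurate high modes affect the computed solution \cite{HER}. One is thus led to the \emph{maximum spectral relative error}
\begin{equation}\label{eq:En}
\cE_n:=\max_{1\le k\le d_n}\Big|\frac{\lambda_k^{(n)}}{\lambda_k}-1\Big|,\qquad \cE:=\limsup_{n\to\infty}\cE_n .
\end{equation}

The theory of Generalized Locally Toeplitz sequences \cite{Ti,Se,GS} describes the limit distribution of the rescaled discrete eigenvalues by a spectral symbol $\omega$; see \cite{GSE} for its use in eigenvalue problems. Let $\omega^*$ be the monotone rearrangement of $\omega$, and let $\zeta^*$ be the corresponding function given by Weyl's law for $\cL$. The main theorem of Bianchi \cite[Theorems 3.2 and 3.3]{B} states that
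\begin{equation}\label{eq:formula}
\cE=\sup_{0<\alpha<1}\Big|\frac{\omega^*(\alpha)}{\zeta^*(\alpha)}-1\Big|
\end{equation}
if each fixed eigenvalue converges, the two distribution functions and their inverses are continuous, and there are no outliers. It gives no rate of convergence. Moreover, only the inequality $\ge$ is true in that generality, since the hypotheses do not control the modes $1\ll k\ll d_n$; see Example~\ref{ex:fail}.

We prove \eqref{eq:formula} with a remainder whose exponent is optimal. We consider second order Dirichlet problems with smooth coefficients on bounded Lipschitz domains in any dimension, and the symmetric, consistent, elliptic schemes with a fixed stencil of Definition~\ref{def:scheme}. For them, Theorem~\ref{thm:main} gives \eqref{eq:formula} and
\begin{equation}\label{eq:intro1}
|\cE_n-\cE|\le c\,n^{-2/3}\quad\text{if }\cE>0,\qquad \cE_n\le c\Big(\frac{\log n}{n}\Big)^{2/3}\quad\text{if }\cE=0 .
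\end{equation}
If $\omega$ has a single, uniformly nondegenerate maximum in the frequency variable, it also gives
\begin{equation}\label{eq:intro2}
\max_{1\le k\le d_n}\Big|\frac{\lambda_k^{(n)}}{\lambda_k}-\frac{\omega^*(k/d_n)}{\zeta^*(k/d_n)}\Big|\le c\Big(\frac{\log n}{n}\Big)^{2/3}.
\end{equation}
Without this last assumption, \eqref{eq:intro2} holds for $k\le(1-\sigma)d_n$, for every fixed $\sigma>0$. In no dimension can the exponent $2/3$ be increased, either in the first bound of \eqref{eq:intro1} or in \eqref{eq:intro2}. For central FD schemes with $\cE>0$ the rate in \eqref{eq:intro1} improves to $n^{-1+\varepsilon}$, unless the worst error is an overestimate at the very top of the spectrum.

The closest results that we know are the following. Uniform convergence of the sorted eigenvalues to samples of the symbol, in absolute error and without a rate, is proved in \cite{BBM,BEG}. For one-dimensional IgA with a convex or concave reparametrization, Lamsahel, El Akri and Ratnani \cite{LER} refine \cite{B} by showing that the discrete Weyl's law converges uniformly. Precise expansions are known for simple-loop Toeplitz matrices \cite{BBGM}, which correspond to constant coefficients in one dimension. In any dimension, finite elements on quasi-uniform meshes satisfy $\lambda_k\le\lambda_k^{(n)}\le c\lambda_k$ for all $k$ \cite{XZZ}. Klein, Reiss and Rosenberger \cite{KRR} obtain a sharp Weyl estimate for difference operators on the whole lattice in a fixed energy interval. Here we need estimates that hold in the presence of a boundary and uniformly in the energy, including critical values and both ends of the spectrum.

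Several of our tools are classical. The short-time parametrix and the Tauberian argument follow H\"ormander \cite{Ho}, and the use of boxes of varying size is Ivrii's rescaling method \cite{Iv}. Remainders controlled by the volume of an energy shell at degenerate critical levels appear in Zielinski \cite{Zi}; we reach them through a lemma of Tougeron \cite{To}. The treatment of the low modes by maps between grid functions and Sobolev functions is in the spirit of \cite{We,BIK}.

The material is arranged in this way.
\begin{itemize}
\item Section~\ref{sec:symbol} defines the schemes, their symbol and its rearrangement.
\item Section~\ref{sec:weyl} proves discrete Weyl's laws with remainder: one for the whole spectrum and a finer one at each end.
\item Section~\ref{sec:main} contains the main theorem, and a version for IgA that includes the outliers.
\item Section~\ref{sec:examples} gives the counterexample to \eqref{eq:formula} and shows that the exponents are optimal.
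\item Appendix~\ref{sec:aux} deals with stability and with the low modes.
\end{itemize}

\subsection{Notation and conventions}

We put $h=1/n$ and $\delta=h^{2/3}$, so that $h^2/\delta^2=\delta$. The integer $n$ is always large. Positive constants independent of $n$ and $k$ are called $c$, and $a\asymp b$ means $a/c\le b\le ca$. The Lebesgue measure of a set $E$ is $|E|$, and $\T^d=[-\pi,\pi]^d$ is regarded as a torus.

Vectors are functions on subsets of $h\Z^d$, extended by zero, with $\ip uv=h^d\sum_xu(x)\overline{v(x)}$. We set
\[
E_\theta(x)=e^{i\theta\cdot x/h},\qquad D_ju=\frac{u(\cdot+hj)-u}{h}\quad(j\in\Z^d).
\]
The arrays of first and second differences along the axes are $Du$ and $D^2u$. The principal submatrix of $H$ on a set $X$ is $H_X$, and $N(H,\tau)$ is the number of eigenvalues of $H$ that are $\le\tau$. An \emph{index set} for an open set $O$ is a subset of $O\cap h\Z^d$ that contains all the nodes of $O$ at distance greater than $ch$ from $\partial O$.

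\section{Schemes, spectral symbol and monotone rearrangement}\label{sec:symbol}

\subsection{Symbols and band matrices}

Fix a finite stencil $\mathcal S=-\mathcal S\subset\Z^d$. A \emph{symbol} is a function $f(x,\theta)=\sum_{j\in\mathcal S}f_j(x)e^{ij\cdot\theta}$, where the $f_j=f_{-j}$ are real, smooth, and bounded on $\R^d$ with all their derivatives. Thus $f$ is real and even in $\theta$. The symmetric matrix $T_h(f)$ on $h\Z^d$ has the entry $f_j(x+hj/2)$ in position $(x,x+hj)$.

We often use the IMS localization formula \cite{CFKS}. Let $H=T_h(f)$, and let $\chi_i$ be real functions with $\sum\chi_i^2=1$, with Lipschitz constants at most $c/\rho$ and with supports of bounded overlap. The matrix $H-\sum\chi_iH\chi_i$ has entries $\frac12H_{xy}\sum_i(\chi_i(x)-\chi_i(y))^2$. Hence
\begin{equation}\label{eq:IMS}
\Big\|H-\sum_i\chi_iH\chi_i\Big\|\le ch^2/\rho^2 .
\end{equation}

\begin{lemma}
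For every symbol $f$,
\begin{equation}\label{eq:lower}
\ip{T_h(f)u}{u}\ge\Big(\inf_{\operatorname{supp}u\times\T^d}f-c\delta\Big)\|u\|^2 .
\end{equation}
If $f(x,0)=0$ and $f\ge|\theta|^2/c$, then the row sums of $T_h(f)$ are $O(h^2)$ and
\begin{equation}\label{eq:garding}
\ip{T_h(f)u}{u}\ge c^{-1}h^2\|Du\|^2-ch^2\|u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:lower}, localize to balls of radius $\delta$ by \eqref{eq:IMS}, freeze the coefficients in each ball, and use Parseval's identity.

Under the further assumptions, $\sum_jf_j(x+hj/2)=O(h^2)$ because $f_j=f_{-j}$. So the form equals $-\frac12h^d\sum T_h(f)_{xy}|u(x)-u(y)|^2+O(h^2)\|u\|^2$. On a ball of radius $\rho$, freezing the coefficients of this sum costs at most $c\rho h^2\|Du\|^2$. Parseval's identity and \eqref{eq:IMS}, with $\rho$ small and fixed, give \eqref{eq:garding}.
\end{proof}

\subsection{Admissible schemes}

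Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let the real symmetric matrix $A(x)$ and the function $w(x)$ be smooth, uniformly positive, and bounded on $\R^d$ with all their derivatives. We study
\[
\cL u=-w^{-1}\operatorname{div}(A\nabla u)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]

\begin{definition}[Admissible scheme]\label{def:scheme}
For each $n$, let $X$ be an index set for $\Omega$, and let $K,M$ be real symmetric matrices on $h\Z^d$ with stencil $\mathcal S$. The scheme $\cL^{(n)}=h^{-2}M_X^{-1}K_X$ is \emph{admissible} if there are symbols $\kappa,\mu$, independent of $n$, such that:
\begin{itemize}
\item[(S1)] the entries of $K-T_h(\kappa)$ and $M-T_h(\mu)$ are uniformly $O(h)$, and the rows of $K$ sum to zero;
\item[(S2)] (consistency) $\kappa(x,\theta)=\theta\cdot A(x)\theta+O(|\theta|^4)$ and $\mu(x,0)=w(x)$;
\item[(S3)] (ellipticity) $\kappa(x,\theta)\ge|\theta|^2/c$ and $\mu(x,\theta)\ge1/c$ on $\R^d\times\T^d$.
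\end{itemize}
Its \emph{spectral symbol} is $\omega=\kappa/\mu$, and its size is $d_n=\#X=h^{-d}|\Omega|(1+O(h))$.
\end{definition}

The next two conditions are assumed only where we say so.
\begin{itemize}
\item[(T)] There is $\theta_*\in\{0,\pi\}^d$ such that $\omega(x,\theta_*)-\omega(x,\theta_*+\theta)\ge|\theta|^2/c$ on $\R^d\times\T^d$.
\item[(H)] $\mu=w(x)$, and $\nabla_\theta\kappa$ and $\nabla_\theta^2\kappa$ have no common zero in $\overline\Omega\times\T^d$.
\end{itemize}

\begin{example}[Central FD]\label{ex:FD}
Let $A=\operatorname{diag}(p_1,\dots,p_d)$. Use the $(2\eta+1)$-point central formula along each axis, with the coefficients evaluated at midpoints. Then $\mu=w$ and
\[
\kappa=\sum_{a=1}^dp_a(x)f_\eta(\theta_a),\qquad f_\eta(\theta)=\sum_{l=1}^\eta\frac{2}{l^2\binom{2l}{l}}\Big(2\sin\frac\theta2\Big)^{2l}.
\]
The only critical points of $f_\eta$ are $0$ and $\pi$, and both are nondegenerate. So the scheme is admissible and satisfies (T) and (H). For $d=1$ these are the uniform-grid schemes of \cite[Appendix B]{B}.
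\end{example}

\begin{example}[B-splines]\label{ex:spline}
Let $\mathcal B$ be the tensor-product cardinal B-spline of degree $\eta\ge1$. Attach each translate of $\mathcal B(\cdot/h)$ to a node in a fixed position inside its support. Let $K$ and $M$ be the Galerkin stiffness and mass matrices, multiplied by $h^{2-d}$ and $h^{-d}$. Then (S1) holds and, by Poisson summation, with $\theta_l=\theta+2\pi l$,
\[
\kappa=\sum_{l\in\Z^d}|\widehat{\mathcal B}(\theta_l)|^2\,\theta_l\cdot A(x)\theta_l,\qquad \mu=w(x)\sum_{l\in\Z^d}|\widehat{\mathcal B}(\theta_l)|^2 .
\]
The term $l=0$ gives (S3). The other terms are $O(|\theta|^4)$, which gives (S2). The case $\eta=1$ is that of multilinear finite elements.
\end{example}

Let $t_1\le\dots\le t_{d_n}$ be the eigenvalues of $T_h(\mu)_X^{-1}T_h(\kappa)_X$. They are bounded, by \eqref{eq:lower}. Lemma~\ref{lem:forms} shows that
\begin{equation}\label{eq:model}
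h^2\lambda_k^{(n)}=(1+O(h))\,t_k+O(h^2).
\end{equation}

\subsection{Monotone rearrangement}

Put $\omega_{\max}=\max_{\overline\Omega\times\T^d}\omega$, $V=\int_\Omega\det(A/w)^{-1/2}dx$, and
\[
\phi(t)=\frac{|\{(x,\theta)\in\Omega\times\T^d:\omega\le t\}|}{(2\pi)^d|\Omega|},\qquad
\zeta^*(\alpha)=4\pi^2\Big(\frac{|\Omega|\,\alpha}{|B(0,1)|\,V}\Big)^{2/d}.
\]

\begin{lemma}\label{lem:rearr}
For an admissible scheme, $\phi$ is a homeomorphism of $[0,\omega_{\max}]$ onto $[0,1]$. Its inverse, the monotone rearrangement $\omega^*$, is Lipschitz on compact subsets of $(0,1)$. For small $t>0$ we have $\phi'(t)\asymp t^{d/2-1}$, and
\[
R(\alpha):=\frac{\omega^*(\alpha)}{\zeta^*(\alpha)}=1+O(\alpha^{2/d}).
\]
In particular $R$ is continuous on $[0,1]$, with $R(0)=1$.
\end{lemma}
\begin{proof}
Each $\omega(x,\cdot)$ is analytic and nonconstant, so $\phi$ is continuous. Let $0<a<b<\omega_{\max}$. For $x$ in some open subset of $\Omega$, we have $\omega(x,\cdot)<a$ on one fixed ball and $\omega(x,\cdot)>b$ on another. Integrate along parallel segments joining the two balls. Since $\omega$ is Lipschitz, we get $\phi(t')-\phi(t)\ge(t'-t)/c$ for $a\le t<t'\le b$.

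Near $\theta=0$ we have $\omega=(1+O(|\theta|^2))\,\theta\cdot(A/w)\theta$, and the radial derivative of $\omega$ is $\asymp|\theta|$. By (S3), polar coordinates give the remaining claims.
\end{proof}

\section{Asymptotic spectral distribution with remainder}\label{sec:weyl}

We first count the eigenvalues carried by one box of phase space. The symbol may have arbitrary critical points in the box.

\begin{lemma}\label{lem:box}
Let $H=T_h(f)_X$, with $X$ finite. Let $h\le r\le1$, $0<v\le1$ and $\hbar=h/(rv)$. Suppose that $X$ contains all the nodes of $B(x_0,3r)$, and that
\[
q(y,\xi)=v^{-2}\big(f(x_0+ry,\theta_0+v\xi)-f(x_0,\theta_0)\big)
\]
is bounded, with each of its derivatives, for $|y|,|\xi|\le3$. Let $\chi$ be real and $\psi\ge0$. Suppose that $\chi(x_0+r\,\cdot)$ and $\psi(\theta_0+v\,\cdot)$ are smooth and supported in the unit ball. Then, for all $\tau\in\R$ and $L\ge2$,
\begin{multline}\label{eq:box}
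\Big|\int\psi(\theta)\,\|\mathbf 1_{(-\infty,\tau]}(H)\chi E_\theta\|^2d\theta-\iint_{f\le\tau}\chi^2\psi\,dx\,d\theta\Big|\\
\le c\,\hbar(rv)^d+c\iint_{B(x_0,3r)\times B(\theta_0,3v)}\Big(1+\frac{|f-\tau|}{v^2\hbar}\Big)^{-L}dx\,d\theta .
\end{multline}
The constant depends only on $L$, on $\mathcal S$, and on bounds for $f$, $q$, the rescaled cut-offs and their derivatives.
\end{lemma}
\begin{proof}
Both terms on the left are at most $c(rv)^d$, so we may assume that $\hbar$ is small. We pass to the variables $z=(y,\xi)$ and divide by $(rv)^d$. Conjugation by $E_{\theta_0}$ turns $v^{-2}(H-f(x_0,\theta_0))$ into a Hermitian matrix $G$ on a lattice of step $\hbar v$. Its entries are the values at midpoints of functions $q_j$ such that $q=\sum_jq_j(y)e^{ivj\cdot\xi}$. The functions $v^2q_j$ are bounded with their derivatives. Define the positive measure
\[
\nu(I)=\int\psi(\xi)\,\|\mathbf 1_I(G/\hbar)\,\chi e^{iy\cdot\xi/\hbar}\|^2d\xi ,
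\]
and put $\varpi(\tau)=(1+|\tau|)^{-L}$ and $J(\tau)=\int_{|y|,|\xi|\le3}\varpi(\tau-q/\hbar)\,dz$. We must show that
\begin{equation}\label{eq:boxscaled}
\nu((-\infty,\tau])=\int_{q/\hbar\le\tau}\chi^2\psi\,dz+O\big(\hbar+J(\tau)\big).
\end{equation}

\emph{Step 1: the Fourier transform of $\nu$.} For a smooth amplitude $a$ and a smooth real phase $\varphi$ we have $G(ae^{i\varphi/\hbar})=F(\hbar)e^{i\varphi/\hbar}$, where
\[
F(\sigma)=\sum_jq_j\big(y+\tfrac12\sigma vj\big)\,a(y+\sigma vj)\exp\Big(ivj\cdot\int_0^1\nabla\varphi(y+u\sigma vj)\,du\Big).
\]
Each derivative in $\sigma$ produces a factor $v$, so $F''=O(1)$. Moreover $F(0)=q(y,\nabla\varphi)a$ and $F'(0)=-i\mathcal Ta$, with
\[
\mathcal Ta=q_\xi(y,\nabla\varphi)\cdot\nabla a+\tfrac12\operatorname{div}\big(q_\xi(y,\nabla\varphi)\big)a .
\]
For $|y|,|\xi|\le2$ and $|s|\le s_0$, with $s_0$ small, the method of characteristics solves
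\[
\partial_s\varphi=q(y,\nabla_y\varphi),\quad\varphi|_{s=0}=y\cdot\xi,\qquad\partial_sa=\mathcal Ta,\quad a|_{s=0}=\chi .
\]
The solutions have uniformly bounded derivatives, and $a$ is supported in $|y|\le3/2$. Thus $(-i\hbar\partial_s-G)(ae^{i\varphi/\hbar})$ has norm $O(\hbar^2)$. By Duhamel's formula, $e^{isG/\hbar}(\chi e^{iy\cdot\xi/\hbar})=ae^{i\varphi/\hbar}+O(\hbar|s|)$ in norm. Writing $W=\varphi-y\cdot\xi=s\,p(s,z)$, we obtain
\begin{equation}\label{eq:FT}
\widehat\nu(s):=\int e^{is\tau}d\nu(\tau)=\int e^{isp/\hbar}a\chi\psi\,dz+Z(s),
\end{equation}
where $|Z(0)|\le c\hbar$ and $|Z(s)-Z(0)|\le c\hbar|s|$. Here the sum over $y$ has been replaced by an integral through Poisson summation. The terms with $l\ne0$ have phases $\hbar^{-1}(sp-2\pi l\cdot y/v)$, whose gradients in $y$ are at least $|l|/\hbar$. By integration by parts, their sum and its derivative in $s$ are $O(\hbar)$.

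\emph{Step 2: replacing $p$ by $q$.} We have $\partial_sW=q(y,\xi+g)$, with $g=\nabla_yW$. Differentiate in $y$, and expand $q_y$ and $q_\xi$ around $z$ by Taylor's formula. This gives
\[
\partial_sg=P(s,z)\,g+q_y(z)+(\nabla_y^2W)\,q_\xi(z),\qquad g|_{s=0}=0,
\]
with a smooth matrix $P$. For fixed $z$ this is a linear differential equation. Hence $g=C(s,z)\nabla q(z)$, with $C$ smooth and $C(0,\cdot)=0$. Next, $q(y,\xi+g)$ is the sum of $q(z)+q_\xi(z)\cdot g$ and a quadratic form in $g$ with smooth coefficients. Averaging in $s$, we find
\[
p=q+\nabla q\cdot B(s,z)\nabla q,\qquad B\text{ smooth},\quad B(0,\cdot)=0 .
\]

We now argue as in Tougeron's lemma \cite{To}. Write $q(z+z')=q(z)+\nabla q(z)\cdot z'+z'\cdot\Gamma(z,z')z'$. For small $s$, the implicit function theorem gives a smooth matrix $U(s,z)$ with $U(0,\cdot)=0$ and
\[
U+U^T\,\Gamma(z,U\nabla q)\,U=B .
\]
Then $p(s,z)=q(z+U\nabla q)$, and the map $z\mapsto z+U\nabla q$ is $C^1$-close to the identity. We decrease $s_0$ and change variables in \eqref{eq:FT}:
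\[
\widehat\nu(s)=\int e^{isq(z)/\hbar}\,b(s,z)\,dz+Z(s),\qquad|s|\le s_0 .
\]
The amplitude $b$ has uniformly bounded derivatives, is supported in $|y|,|\xi|\le2$, and satisfies $b(0,\cdot)=\chi^2\psi$.

\emph{Step 3: the Tauberian argument.} Take a Schwartz function $\vartheta\ge0$ with integral $1$ and with $\widehat\vartheta$ supported in $(-s_0,s_0)$. Then
\begin{equation}\label{eq:conv}
(\vartheta*\nu)(\tau)=\int\vartheta_z\big(\tau-q(z)/\hbar\big)\,dz+e(\tau),\qquad
\widehat{\vartheta_z}=\widehat\vartheta\,b(\cdot,z),\quad\widehat e=\widehat\vartheta Z .
\end{equation}
The $\vartheta_z$ form a bounded family of Schwartz functions, with integrals $\chi^2\psi$. By the bounds on $Z$, the function $e$ and its integral over any interval are $O(\hbar)$. So $\int_{-\infty}^\tau\vartheta*\nu$ equals the right-hand side of \eqref{eq:boxscaled}. Finally, $\nu\ge0$ and $\varpi\le c\,\varpi*\vartheta$. Using \eqref{eq:conv} again,
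\[
\Big|\nu((-\infty,\tau])-\int_{-\infty}^\tau\vartheta*\nu\Big|\le c\,(\varpi*\nu)(\tau)\le c\,(\varpi*\vartheta*\nu)(\tau)\le c\big(J(\tau)+\hbar\big).\qedhere
\]
\end{proof}

We shall apply the lemma in open sets $O$ of diameter at most $c$ that satisfy, for $0<\rho\le1$:
\begin{itemize}
\item[(G1)] $|\{x:\dist(x,\partial O)<\rho\}|\le c\rho$;
\item[(G2)] each ball of radius $\rho$ centered on $\partial O$ contains a ball of radius $\rho/c$ disjoint from $O$.
\end{itemize}
The domain $\Omega$ is such a set. Put $r(x)=\min\{1,\dist(x,\R^d\setminus O)\}$. Take a Whitney partition $\sum\chi_i^2=1$ of $O$, with $\chi_i$ supported in $B(x_i,r_i)$ and $r_i=r(x_i)/10$. The rescaled $\chi_i$ have uniformly bounded derivatives, and the balls $B(x_i,3r_i)$ have bounded overlap. By (G1), $\sum_{\rho\le r_i\le2\rho}r_i^d\le c\rho$. If $\Pi$ is an orthogonal projection on the vectors supported in an index set $X$ for $O$, then
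\begin{equation}\label{eq:trace}
(2\pi h)^d\sum_{x\in X}\chi_i(x)^2\,\Pi_{xx}=\int_{\T^d}\|\Pi\chi_iE_\theta\|^2d\theta .
\end{equation}

\subsection{The whole spectrum}

\begin{theorem}[Discrete Weyl's law with remainder]\label{thm:bulk}
For an admissible scheme, with $\Delta=\delta$,
\begin{equation}\label{eq:levy}
\phi(t-c\Delta)-c\Delta\le\frac{\#\{k:t_k\le t\}}{d_n}\le\phi(t+c\Delta)+c\Delta\qquad\text{for all }t\in\R .
\end{equation}
Under \textnormal{(H)} one can take $\Delta=h^{1-\varepsilon}$ for any $\varepsilon\in(0,1)$, with $c$ depending on $\varepsilon$.
\end{theorem}
\begin{proof}
We may assume that $t$ is bounded. Put $f=\kappa-t\mu$ and $H=T_h(f)_X$. By Sylvester's law of inertia, $\#\{t_k\le t\}=N(H,0)$. Let $\Phi(\tau)=|\{(x,\theta)\in\Omega\times\T^d:f\le\tau\}|$. Take $\beta=1/2$ for the first claim and $\beta=1$ for the second.

\emph{Step 1: summing over boxes.} Use the Whitney partition of $\Omega$. The balls with $r_i\le ch$ contribute $O(h)$ both to $(2\pi h)^dN(H,\tau)$ and to $\Phi(\tau)$. For each of the others, write $r=r_i$ and set
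\[
v(\theta)=c_1\Big(|f_\theta(x_i,\theta)|+\sqrt{r\,|f_x(x_i,\theta)|}+r^\beta+\frac hr\Big).
\]
If the constant $c_1$ is small, then $v\le1$, and $|v(\theta')-v(\theta)|\le v(\theta)/2$ whenever $|\theta'-\theta|\le3v(\theta)$. So $\T^d$ has a partition of unity by cut-offs $\psi$ as in Lemma~\ref{lem:box}, with $v=v(\theta_0)$ and with the balls $B(\theta_0,3v)$ of bounded overlap.

The lemma applies to each of these boxes. Indeed, $\nabla q(0)$ is bounded by the choice of $v$, and the higher derivatives of $q$ are bounded because $r\le v/c_1$. We estimate the last integral in \eqref{eq:box} in three cases.
\begin{itemize}
\item If $v<2h/r$, then $\hbar>1/2$ and the integral is at most $c\hbar(rv)^d$.
\item If $v\ge r^\beta+h/r$, then $|q_\xi(0)|+|q_y(0)|^{1/2}\ge1/(2c_1)$, while $\nabla^2q$ is bounded independently of $c_1$. For small $c_1$, some directional derivative of $q$ is at least $1$ on the whole box. The integral is again at most $c\hbar(rv)^d$.
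\item Otherwise $v<2r^\beta$, so $v^2\hbar\le2hr^{\beta-1}$.
\end{itemize}
Put $\varrho(x)=h\,r(x)^{\beta-1}$. Summing with \eqref{eq:trace}, we get for every $\tau$
\begin{equation}\label{eq:shell}
\big|(2\pi h)^dN(H,\tau)-\Phi(\tau)\big|\le c\,\Sigma+c\iint_{\Omega\times\T^d}\Big(1+\frac{|f-\tau|}{\varrho(x)}\Big)^{-L}dx\,d\theta,
\end{equation}
where
\[
\Sigma=h+\sum_{r_i\ge h}r_i^d\int_{\T^d}\frac{h\,d\theta}{r_i\big(|f_\theta(x_i,\theta)|+r_i^\beta\big)+h}.
\]
For $\beta=1/2$ we have $\Sigma\le h+c\sum_ir_i^d\min\{1,hr_i^{-3/2}\}\le c\delta$. Under (H), compactness gives $|\{\theta:|f_\theta(x,\theta)|\le u\}|\le cu$ for all $u>0$ and $x\in\overline\Omega$. For $\beta=1$ this yields $\Sigma\le ch\log^2n$. In both cases $\Sigma\le c\Delta$.

\emph{Step 2: absorbing the integral.} Fix an integer $m\ge4$, with $m\ge1/\varepsilon$ in the second case, and take $L=m+1$. Let $\gamma(\tau)=m\tau^{m-1}\Delta^{-m}$, a probability density on $[0,\Delta]$. We claim that, for all $y\in\R$ and $\varrho>0$,
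\begin{equation}\label{eq:window}
\int_0^\Delta\gamma(\tau)\Big[\mathbf 1_{y\le\tau}+c\Big(1+\frac{|y-\tau|}\varrho\Big)^{-L}\Big]d\tau\le\mathbf 1_{y\le2\Delta}+c'\min\Big\{1,\frac\varrho\Delta\Big\}^m .
\end{equation}
This is clear if $\varrho\ge\Delta$ or $y>2\Delta$. Otherwise, let $a$ be the point of $[0,\Delta]$ nearest to $y$. The first term integrates to $1-(a/\Delta)^m$. Since $\tau\le a+|y-\tau|$, the second integrates to at most $c\Delta^{-m}(a^{m-1}\varrho+\varrho^m)$. Young's inequality proves the claim.

Now $N(H,0)\le N(H,\tau)$ for $\tau\in[0,\Delta]$. Average \eqref{eq:shell} against $\gamma$, and apply \eqref{eq:window} with $y=f(x,\theta)$:
\[
(2\pi h)^dN(H,0)\le\Phi(2\Delta)+c\Delta+c\int_\Omega\min\{1,\varrho/\Delta\}^m\,dx .
\]
For $\beta=1/2$ we have $\varrho/\Delta=(\delta/r(x))^{1/2}$, and the last integral is $O(\delta)$ by (G1). For $\beta=1$ it is $O(h)$. Since $\{f\le2\Delta\}\subset\{\omega\le t+c\Delta\}$, this is the upper bound in \eqref{eq:levy}. The lower bound follows in the same way, by counting the positive eigenvalues of $H$ and averaging over $[-\Delta,0]$.
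\end{proof}

\subsection{The lower end of the spectrum}

To control relative errors near $t=0$ we need a remainder that shrinks with $t$.

\begin{proposition}\label{prop:bottom}
Let $O$ have diameter at most $c$ and satisfy \textnormal{(G1)} and \textnormal{(G2)}, and let $X$ be an index set for $O$. Let $\kappa,g$ be symbols with $\kappa(x,0)=0$, $\kappa\ge|\theta|^2/c$, and $g(x,0)\ge1/c$ on $O$. Put $f=\kappa-\epsilon^2g$ and $H=T_h(f)_X$. Then, for $2h\le\epsilon\le\epsilon_0$,
\[
(2\pi h)^dN(H,0)=|\{(x,\theta)\in O\times\T^d:f\le0\}|+O\big(h\epsilon^{d-1}\log(\epsilon/h)\big).
\]
The threshold $\epsilon_0>0$ and the implied constant depend only on the constants in the hypotheses and on bounds for $\kappa$, $g$ and their derivatives.
\end{proposition}
\begin{proof}
Let $\Pi=\mathbf 1_{(-\infty,0]}(H)$. By \eqref{eq:garding}, $H\ge-c_2\epsilon^2$. Choose a multiple $v$ of $\epsilon$ so large that $f\ge2c_2\epsilon^2+|\theta|^2/c$ for $|\theta|\ge v/2$. Let $\rho=c_3h/\epsilon$, where the small constant $c_3$ is fixed in Step 3. We then take $\epsilon_0$ small, so that $v$ and $h/\rho$ are small. Consider a Whitney ball with $r=r_i\ge\rho/40$, and put $\hbar=h/(rv)\le c$.

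\emph{Step 1: low frequencies.} Apply Lemma~\ref{lem:box} with $\theta_0=0$, $\tau=0$, and a cut-off $0\le\psi\le1$ equal to $1$ on $B(0,v/2)$. The function $q$ and its derivatives are bounded, because $\kappa$ vanishes to second order at $\theta=0$. For $|\theta|\le3v$ the radial derivative of $f$ is at least $|\theta|/c$, and $f(x,0)\le-\epsilon^2/c$. Hence $|\{\theta\in B(0,3v):|f|\le u\}|\le cu\epsilon^{d-2}$ for all $u>0$. The right-hand side of \eqref{eq:box} is therefore at most $c\hbar(rv)^d$.

\emph{Step 2: high frequencies.} Let $|\theta|\ge v/2$. Let $b$ be supported in $B(x_i,2r)$, with derivatives of order $l$ bounded by $c_lr^{-l}$. Taylor's formula gives
\[
H(bE_\theta)=\Big(fb+\frac{h|\theta|}{r}Pb\Big)E_\theta ,
\]
where the linear map $P$ preserves bounds of this type and enlarges supports by $O(h)$. Indeed, the first order terms contain $f_\theta$ or its derivatives in $x$, which are $O(|\theta|)$. The remainder is $O(h^2/r^2)=O(h|\theta|/r)$.

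For complex $z$ with $|z|\le2c_2\epsilon^2$, the function $(f-z)^{-1}$ and its derivatives in $x$ are $O(|\theta|^{-2})$. Set
\[
b_z=(f-z)^{-1}\sum_{l=0}^{d-1}\Big(-\frac{h|\theta|}{r}P(f-z)^{-1}\Big)^l\chi_i .
\]
This function is holomorphic in $z$, and
\[
\|\chi_iE_\theta-(H-z)(b_zE_\theta)\|\le c\,r^{d/2}\Big(\frac{h}{r|\theta|}\Big)^d .
\]
On the range of $\Pi$ the spectrum of $H$ lies in $[-c_2\epsilon^2,0]$. Apply $(z-H)^{-1}\Pi$ and integrate over $|z|=2c_2\epsilon^2$. The term with $b_z$ disappears, so $\|\Pi\chi_iE_\theta\|$ obeys the same bound. Its square has integral at most $c\hbar(rv)^d$ over $|\theta|\ge v/2$.

By Steps 1 and 2, the right-hand side of \eqref{eq:trace} equals $\iint_{f\le0}\chi_i^2+O(h\,r_i^{d-1}\epsilon^{d-1})$. Each dyadic range of radii contributes $O(h\epsilon^{d-1})$ to the total error, and there are $O(\log(\epsilon/h))$ ranges. The balls considered account for all the points with $r(x)\ge\rho/2$. In particular, for the shell $Y=\{\rho/2\le r(x)\le3\rho\}$,
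\begin{equation}\label{eq:Y}
h^d\sum_{x\in X\cap Y}\Pi_{xx}\le ch\epsilon^{d-1}.
\end{equation}

\emph{Step 3: the boundary layer.} Let $\chi$ equal $1$ where $r(x)\le\rho$ and $0$ where $r(x)\ge2\rho$, with Lipschitz constant $1/\rho$. If $u$ is real and $Hu=\lambda u$ with $\lambda\le0$, then
\[
\ip{H\chi u}{\chi u}=\lambda\|\chi u\|^2-\tfrac12h^d\sum H_{xy}(\chi(x)-\chi(y))^2u(x)u(y)\le c\,\frac{h^2}{\rho^2}\|\mathbf 1_Yu\|^2 .
\]
By (G2), a fixed proportion of the nodes of any cube of side $c\rho$ centered in $O\cap\{r(x)\le2\rho\}$ lies outside $X$. Poincar\'e's inequality on such cubes gives $\|\chi u\|\le c\rho\|D(\chi u)\|$. By \eqref{eq:garding},
\[
\ip{H\chi u}{\chi u}\ge\big(c^{-1}h^2/\rho^2-c\epsilon^2\big)\|\chi u\|^2,
\]
with constants independent of $c_3$. For small $c_3$ we conclude that $\|\chi u\|\le c\|\mathbf 1_Yu\|$. Sum over an orthonormal basis of eigenvectors in the range of $\Pi$, and use \eqref{eq:Y}. The layer $r(x)\le\rho$ then contributes $O(h\epsilon^{d-1})$ to $h^dN(H,0)$. Its contribution to the volume is $O(\rho\epsilon^d)$, which is of the same order.
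\end{proof}

\subsection{The upper end of the spectrum}

The function $\omega^*$ need not be Lipschitz near $\alpha=1$. There we have to remove the terms $\pm c\Delta$ that lie outside $\phi$ in \eqref{eq:levy}.

\begin{theorem}\label{thm:top}
For an admissible scheme satisfying \textnormal{(T)} there is $s_1>0$ such that
\[
1-\phi(t+c\delta)\le\frac{\#\{k:t_k\ge t\}}{d_n}\le1-\phi(t-c\delta)\qquad\text{for all }t\ge\omega_{\max}-s_1 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:lower} we may assume that $t$ is bounded. Put
\[
s(x)=\omega(x,\theta_*)-t,\qquad\tilde\mu=\mu(x,\theta_*+\theta),\qquad\tilde\kappa=\omega(x,\theta_*)\tilde\mu-\kappa(x,\theta_*+\theta).
\]
Then $s\le s_1$ in $\Omega$. As $\theta_*\in\{0,\pi\}^d$, both $\tilde\mu$ and $\tilde\kappa$ are symbols. Also $\tilde\kappa(x,0)=0$, and $\tilde\kappa\ge|\theta|^2/c$ by (T). Conjugating by $E_{\theta_*}$, we find
\[
\#\{t_k\ge t\}=N(H^0_X,0),\qquad\text{where}\quad H^a=T_h(\tilde\kappa-(s+a)\tilde\mu).
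\]
Let $\Psi_x(u)=|\{\theta:\tilde\kappa\le u\tilde\mu\}|$. It vanishes for $u\le0$, and $\Psi_x'(u)\asymp u^{d/2-1}$ for small $u>0$. It suffices to prove that, for a large constant $C$,
\begin{equation}\label{eq:topgoal}
\int_\Omega\Psi_x(s-C\delta)\,dx\le(2\pi h)^dN(H^0_X,0)\le\int_\Omega\Psi_x(s+C\delta)\,dx .
\end{equation}
Indeed, the factor $1+O(h)$ in $d_n$ is then absorbed by enlarging $C$.

\emph{Step 1: one cube.} Partition $\R^d$ into the maximal dyadic cubes $Q$ whose side satisfies $\ell_Q\le\min_Q(c_4|s|+4\delta)$, with $c_4$ small. Then $\ell_Q\ge2\delta$. On the concentric cube $3Q$ we have $\ell_Q\asymp|s|+\delta$, and the oscillation of $s$ is at most $\frac14\min_{3Q}|s|+c\delta$. The cubes $3Q$ have bounded overlap. Let $Q^+\subset2Q$ be the open concentric cube of side $\ell_Q+2\delta$.

Suppose that $2Q$ meets $\Omega$, that $0\le a\le c\delta$, and that $s+a\asymp\ell_Q$ on $3Q$. Let $Y$ be an index set for $\Omega\cap Q^+$, or for the interior of $\Omega\cap Q$. We claim that
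\begin{equation}\label{eq:cube}
(2\pi h)^dN(H^a_Y,0)=\int_{\Omega\cap Q}\Psi_x(s+a)\,dx+O(e_Q),\qquad e_Q=\delta\,\ell_Q^{3d/2-1}.
\end{equation}
Rescale lengths by $\ell=\ell_Q$. The rescaled set satisfies (G1) and (G2) uniformly. Apply Proposition~\ref{prop:bottom} with mesh size $h/\ell$, with $\epsilon=\sqrt\ell$, and with $g=(s+a)\tilde\mu/\ell$ cut off outside $3Q$. The ratio of $\epsilon$ to the mesh size is $(\ell/\delta)^{3/2}\ge2$, and $\epsilon\le\epsilon_0$ if $s_1$ is small. In the original scale the remainder is at most
\[
c\,\ell^{3d/2}(\delta/\ell)^{3/2}\log(\ell/\delta)\le ce_Q .
\]
The integral over $\Omega\cap(Q^+\setminus Q)$ is also $O(e_Q)$. This proves \eqref{eq:cube}.

\emph{Step 2: the upper bound.} Use \eqref{eq:IMS} with $\rho=\delta$ and with cut-offs supported in the $Q^+$. With the min-max principle it gives
\[
N(H^0_X,0)\le\sum_QN\big(H^{c\delta}_{X\cap Q^+},0\big).
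\]
By \eqref{eq:lower}, a cube contributes only if $s\ge-c\delta$ at some point of $\Omega\cap Q^+$. In that case $s\ge-c'\delta$ on $3Q$. We may increase the shift $c\delta$ to a fixed multiple $a$ of $\delta$ such that \eqref{eq:cube} applies to all these cubes. Since $|\Omega\cap3Q|\ge|Q|/c$, their errors satisfy
\[
\sum e_Q\le c\delta\int_{\Omega\cap\{s\ge-c'\delta\}}(|s|+\delta)^{d/2-1}dx .
\]
On this set, for large $C$,
\[
\Psi_x(s+C\delta)-\Psi_x(s+a)\ge c^{-1}\sqrt C\,\delta\,(|s|+\delta)^{d/2-1}.
\]
So the errors are absorbed, and the upper bound in \eqref{eq:topgoal} follows.

\emph{Step 3: the lower bound.} For each cube $Q$ that meets $\Omega\cap\{s\ge C\delta\}$, choose a cube $Q'$ of the partition that meets $2Q$ and has $|\Omega\cap Q'|\ge|Q'|/c$. Let $\mathcal F$ consist of all these cubes $Q$ and $Q'$. If $C$ is large, then $s\ge C\delta/4$ on the triple of each cube of $\mathcal F$. Thus \eqref{eq:cube} applies with $a=0$, with constants independent of $C$.

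Deleting the nodes within $ch$ of the faces decouples the cubes. Therefore
\[
(2\pi h)^dN(H^0_X,0)\ge\sum_{Q\in\mathcal F}\Big(\int_{\Omega\cap Q}\Psi_x(s)\,dx-ce_Q\Big).
\]
On each chosen cube $Q'$,
\[
\int_{\Omega\cap Q'}\big(\Psi_x(s)-\Psi_x(s-C\delta)\big)\,dx\ge c^{-1}Ce_{Q'} .
\]
For large $C$ this covers the error of $Q'$ and the errors of the boundedly many cubes, of comparable size, for which it was chosen. Since $\Psi_x(s-C\delta)=0$ in $\Omega$ outside the cubes of $\mathcal F$, the lower bound follows.
\end{proof}

\section{Local and maximum spectral relative errors}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider an admissible scheme, and let $R=\omega^*/\zeta^*$.
\begin{itemize}
\item[(i)] Fix $\sigma\in(0,1)$. For $1\le k\le(1-\sigma)d_n$,
\[
\Big|\frac{\lambda_k^{(n)}}{\lambda_k}-R\Big(\frac k{d_n}\Big)\Big|\le c\Big(\frac{\log n}n\Big)^{2/3},
\]
and the logarithm can be omitted if $k\ge\sigma d_n$. Under \textnormal{(T)}, both statements hold up to $k=d_n$.
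\item[(ii)] The sequence $\cE_n$ converges to $\cE=\max_{[0,1]}|R-1|$. If $\cE>0$, then $|\cE_n-\cE|\le cn^{-2/3}$. If $\cE=0$, then $\cE_n\le c(\log n/n)^{2/3}$.
\item[(iii)] If \textnormal{(H)} holds, $\cE>0$ and $R(1)<1+\cE$, then $|\cE_n-\cE|\le c_\varepsilon n^{-1+\varepsilon}$ for every $\varepsilon>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\alpha=k/d_n$ and $\cE_*=\max|R-1|$.

\emph{Step 1: low and intermediate modes.} Comparison with the Laplacian on cubes gives $\lambda_k\asymp k^{2/d}$. By Proposition~\ref{prop:low} and Lemma~\ref{lem:rearr}, there is $\sigma_0>0$ such that
\begin{equation}\label{eq:first}
\big|\lambda_k^{(n)}/\lambda_k-1\big|+|R(\alpha)-1|\le c\,(h+h^2k^{2/d})\qquad\text{for }\alpha\le\sigma_0 .
\end{equation}
Decrease $\sigma_0$ and take $k_0$ large. By \eqref{eq:model}, for $k_0\le k\le\sigma_0d_n$ we have $t_k\asymp h^2k^{2/d}$ and $4h^2<t_k\le\epsilon_0^2$. Apply Proposition~\ref{prop:bottom} with $O=\Omega$ and $g=\mu$, first for $\epsilon^2=t_k$ and then for $\epsilon^2\uparrow t_k$. This yields $\phi(t_k)=\alpha(1+O(k^{-1/d}\log k))$. Lemma~\ref{lem:rearr} and \eqref{eq:model} then give
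\begin{equation}\label{eq:sample}
h^2\lambda_k^{(n)}=\omega^*(\alpha)\big(1+O(k^{-1/d}\log k)\big),\qquad k_0\le k\le\sigma_0d_n .
\end{equation}
Let $n\to\infty$ with $k$ fixed, and use \eqref{eq:first}. We recover Weyl's law with the remainder that Courant \cite{Co} found for the Laplacian:
\begin{equation}\label{eq:weyl}
\lambda_k=4\pi^2\Big(\frac{k}{|B(0,1)|\,V}\Big)^{2/d}\big(1+O(k^{-1/d}\log k)\big),\qquad k\ge k_0 .
\end{equation}
Thus $\lambda_k^{(n)}/\lambda_k=R(\alpha)+O(k^{-1/d}\log k)$ in the range of \eqref{eq:sample}. Use this when $k^{1/d}\ge n^{2/3}(\log n)^{1/3}$, and \eqref{eq:first} otherwise. This proves (i) for $\alpha\le\sigma_0$.

\emph{Step 2: high modes.} Fix $\sigma>0$. For $\alpha\ge\sigma$, formulas \eqref{eq:model} and \eqref{eq:weyl} give
\begin{equation}\label{eq:ratio}
\frac{\lambda_k^{(n)}}{\lambda_k}=\frac{t_k}{\zeta^*(\alpha)}+O(h\log n).
\end{equation}
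Apply Theorem~\ref{thm:bulk} at $t=t_k$ and for $t\uparrow t_k$:
\begin{equation}\label{eq:sandwich}
t_k\ge\omega^*(\alpha-c\Delta)-c\Delta,\qquad t_k\le\omega^*(\alpha+c\Delta)+c\Delta\quad\text{if }\alpha+c\Delta\le1 .
\end{equation}
Since $\omega^*$ is locally Lipschitz in $(0,1)$, this proves (i) for $\sigma\le\alpha\le1-\sigma$.

If $\alpha\ge1-\sigma$ and $\sigma$ is small, then \eqref{eq:sandwich} gives $t_k\ge\omega_{\max}-s_1$. Under (T), apply Theorem~\ref{thm:top} at $t=t_k$ and for $t\downarrow t_k$. We get $\phi(t_k-c\delta)<\alpha\le\phi(t_k+c\delta)$, hence $|t_k-\omega^*(\alpha)|\le c\delta$. This completes the proof of (i).

\emph{Step 3: the last eigenvalue.} We show, without (T), that
\begin{equation}\label{eq:last}
|t_{d_n}-\omega_{\max}|\le c\delta .
\end{equation}
The upper bound follows from \eqref{eq:lower}, applied to $\omega_{\max}\mu-\kappa$. For the lower bound, let $\omega(x_0,\theta_0)=\omega_{\max}$ with $x_0\in\overline\Omega$. The domain contains a ball of radius $2\delta$ within distance $c\delta$ of $x_0$. Let $\chi$ be a real bump function on the concentric ball of radius $\delta$, and put $u=\chi E_{\theta_0}$. We have
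\[
\ip{\chi(\cdot+hj)}{\chi}=\|\chi\|^2-\tfrac12h^2\|D_j\chi\|^2=(1+O(\delta))\|\chi\|^2 .
\]
Freezing the coefficients at $x_0$, we find $\ip{T_h(f)u}{u}=(f(x_0,\theta_0)+O(\delta))\|u\|^2$ for $f=\kappa$ and $f=\mu$. The Rayleigh quotient of $u$ proves \eqref{eq:last}.

\emph{Step 4: the maximum error.} Take $\Delta=\delta$ for (ii) and $\Delta=h^{1-\varepsilon}$ for (iii). The function $\zeta^*$ is Lipschitz and positive on $[\sigma/2,1]$. So \eqref{eq:ratio} and \eqref{eq:sandwich} give, for $\alpha\ge\sigma$,
\[
\frac{\lambda_k^{(n)}}{\lambda_k}\ge\min R-c\Delta,\qquad\frac{\lambda_k^{(n)}}{\lambda_k}\le\max R+c\Delta\quad\text{if }\alpha+c\Delta\le1 .
\]
If $\alpha+c\Delta>1$, the ratio is at most $R(1)+c\delta+c\Delta$ by \eqref{eq:last}. In case (iii) this is less than $1+\cE_*$ for large $n$. So in both cases the relative error is at most $\cE_*+c\Delta$ for all $\alpha\ge\sigma$.

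If $\cE_*=0$, this bound and (i) finish the proof. Let $\cE_*>0$. By \eqref{eq:first}, we can choose $\sigma$ so that the modes with $\alpha\le\sigma$ have errors below $\cE_*/2$. Hence $\cE_n\le\cE_*+c\Delta$. For the reverse inequality, let $\alpha_*>0$ be a maximum point of $|R-1|$.
\begin{itemize}
\item If $R(\alpha_*)<1$, take the largest $k$ with $\alpha+c\Delta\le\alpha_*$, and use the second bound in \eqref{eq:sandwich}.
\item If $R(\alpha_*)>1$ and $\alpha_*<1$, take the smallest $k$ with $\alpha-c\Delta\ge\alpha_*$, and use the first bound.
\item If $R(\alpha_*)>1$ and $\alpha_*=1$, which is excluded in (iii), take $k=d_n$ and use \eqref{eq:last}.
\end{itemize}
In each case \eqref{eq:ratio} gives $\cE_n\ge\cE_*-c\Delta$.
\end{proof}

Standard IgA uses additional splines at the boundary, and these can produce outliers. The outliers are excluded in \cite{B}. The next result shows that a single term accounts for them. A smooth geometry map is allowed, since it only changes $A$ and $w$.

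\begin{corollary}\label{cor:iga}
Let $\Omega=(0,1)^d$. Let $\tilde\lambda_1\le\dots\le\tilde\lambda_{m}$ be the Galerkin eigenvalues in the space of all tensor-product splines that vanish on $\partial\Omega$, with fixed degree $\eta\ge1$, smoothness $C^{\eta-1}$ and mesh size $1/n$. Let $\omega$ be the symbol of Example~\ref{ex:spline}. Then
\[
\max_{1\le k\le m}\Big|\frac{\tilde\lambda_k}{\lambda_k}-1\Big|=\max\Big\{\max_{[0,1]}|R-1|,\ \frac{\tilde\lambda_m}{\lambda_m}-1\Big\}+O(n^{-2/3}).
\]
\end{corollary}
\begin{proof}
The uniform B-splines supported in $\overline\Omega$ span a subspace of codimension $l=O(n^{d-1})$, and they define an admissible scheme. The formulas of Example~\ref{ex:spline} give $\omega>\theta\cdot(A/w)\theta$ for small $\theta\ne0$. Hence $R>1$ near $0$, and $\cE>0$. By the min-max principle,
\[
\lambda_k\le\tilde\lambda_k\le\lambda_k^{(n)}\le\tilde\lambda_{k+l}\qquad(k\le d_n).
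\]
The inverse inequality for splines gives $\tilde\lambda_m\le cn^2$. By \eqref{eq:weyl}, $\lambda_{k+l}/\lambda_k=1+O(h\log n)$ for $\sigma d_n\le k\le d_n$.

The errors with $k\le d_n$ are therefore at most $\cE_n$, and the others are at most $\tilde\lambda_m/\lambda_m-1+O(h\log n)$. Conversely, by \eqref{eq:first}, $\cE_n$ is attained at some $k\ge\sigma d_n$, with $\sigma>0$ fixed. The error of $\tilde\lambda_{k+l}$ is then at least $\cE_n-O(h\log n)$. Theorem~\ref{thm:main}(ii) concludes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The distributional hypotheses are not sufficient}

\begin{example}\label{ex:fail}
Let $\cL=-d^2/dx^2$ on $(0,1)$, with Dirichlet conditions, and let $m=\lfloor\sqrt n\rfloor$. Use the Galerkin method with the $n$ functions $\sin(j\pi x)$, where $1\le j\le m$ or $2m<j\le n+m$. Then $\lambda_k^{(n)}=\pi^2k^2$ for $k\le m$, and $\lambda_k^{(n)}=\pi^2(k+m)^2$ for $k>m$.

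Every fixed eigenvalue converges. With the weight $(n+m)^{-2}$ we have $\omega^*(\alpha)=\zeta^*(\alpha)=\pi^2\alpha^2$, and there are no outliers. So all the hypotheses for equality in \cite[Theorem 3.3]{B} hold, and \eqref{eq:formula} would give $\cE=0$. In fact
\[
\cE_n=\Big(\frac{2m+1}{m+1}\Big)^2-1\longrightarrow3 .
\]
The step that fails in the proof of \cite[Theorem 3.2]{B} is the exchange of the limits in $k$ and $n$.
\end{example}

\subsection{Optimality of the exponents}

\begin{proposition}\label{prop:sharp}
Let $d\ge1$, $\Omega=(0,1)^d$, $A=I$, and $w=e^{\gamma x_1}$ near $\overline\Omega$, with $\gamma$ large and fixed. For the $(2d+1)$-point scheme on $X=\Omega\cap h\Z^d$ we have $\cE>0$ and
\[
\cE-\cE_n\asymp n^{-2/3},\qquad R(1)-\frac{\lambda^{(n)}_{d_n}}{\lambda_{d_n}}\asymp n^{-2/3}.
\]
\end{proposition}
\begin{proof}
The scheme satisfies (T), so the upper bounds follow from Theorem~\ref{thm:main}. Here
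\[
\omega=e^{-\gamma x_1}\sum_a(2-2\cos\theta_a),\qquad\omega_{\max}=4d,\qquad V=\frac2{d\gamma}(e^{d\gamma/2}-1).
\]

We first locate the maximum of $|R-1|$. Since $x_1$ is uniformly distributed, the law of $\log\omega$ has density at most $1/\gamma$. So $\log\omega^*(\alpha)-\gamma\alpha$ is nondecreasing, and $R$ is strictly increasing on $[2/\gamma,1]$. For $\alpha\le2/\gamma$, the set
\[
\{x_1\ge1-2/\gamma\}\times\{\max_a|\theta_a|\le\pi(\gamma\alpha/2)^{1/d}\}
\]
has normalized measure $\alpha$. Hence $\omega^*(\alpha)\le d\pi^2e^{2-\gamma}(\gamma\alpha/2)^{2/d}$, and $R$ is bounded on $[0,2/\gamma]$ independently of $\gamma$. On the other hand, $R(1)\to\infty$ as $\gamma\to\infty$. For large $\gamma$, therefore, $\cE=R(1)-1$, and $\alpha=1$ is the only maximum point.

Next, $1-\phi(4d-u)\le cu^{1+d/2}\le cu^{3/2}$ for small $u$. Consequently $R(\alpha)\le R(1)-(1-\alpha)^{2/3}/c$ near $\alpha=1$. By Theorem~\ref{thm:main}(i) and (ii), $\cE_n$ is attained at an index with $1-k/d_n\le ch$, and the corresponding ratio exceeds $1$.

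Finally, let $u$ be supported in $X$, and put $\tilde u=E_{(\pi,\dots,\pi)}u$. Then $\ip{Ku}{u}=4d\|u\|^2-h^2\|D\tilde u\|^2$. Friedrichs' inequality in the slab $x_1\le\delta$ gives $\delta\|u\|^2\le ch^2\|D\tilde u\|^2+\ip{x_1u}{u}$. Thus
\[
4d\ip{Mu}{u}-\ip{Ku}{u}\ge h^2\|D\tilde u\|^2+4d\gamma\ip{x_1u}{u}\ge c^{-1}\delta\ip{Mu}{u}.
\]
So $h^2\lambda_k^{(n)}\le4d-\delta/c$ for all $k$. By \eqref{eq:weyl}, $\lambda_k^{(n)}/\lambda_k\le R(1)-\delta/c$ whenever $1-k/d_n\le ch$. Both lower bounds follow.
\end{proof}

The exponent in Theorem~\ref{thm:main}(iii) cannot exceed $1$. Indeed, for the three-point scheme and $-d^2/dx^2$ on $(0,1)$,
\[
\cE_n=1-\frac{4\cos^2(\pi h/2)}{\pi^2(1-h)^2},\qquad\cE-\cE_n\sim\frac{8}{\pi^2n}.
\]

The two rates are consistent with the computations for the Euler--Cauchy operator in \cite[Table 2]{B}. In the three cases where the worst mode is interior, the discrepancy reported there decays like $1/n$. In the case where the worst mode is the last one, it takes the values $0.0518$, $0.0097$ and $0.0032$ for $n=100$, $1000$ and $5000$.

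\section{Conclusions}

For admissible schemes, formula \eqref{eq:formula} holds in every dimension. When $\cE>0$ it describes $\cE_n$ up to $O(n^{-2/3})$, and this order is attained. Under (T), the symbol also gives the whole curve of relative errors with the same exponent.

We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed, or whether (T) is needed for the last modes in part (i). Rough coefficients and nonsymmetric schemes, such as the high order formulas on non-uniform grids in \cite{B}, are not covered.

\appendix
\section{Auxiliary results}\label{sec:aux}

In this appendix the scheme is admissible and all functions are real. Let $K'$ be the matrix with the off-diagonal entries of $T_h(\kappa)$ and with zero row sums, and put
\[
\fa_h(u)=h^{-2}\ip{K'u}{u}=\sum_{j\in\mathcal S}\ip{b_jD_ju}{D_ju},\qquad b_j(x)=-\tfrac12\kappa_j(x+hj/2).
\]
Let $D_j^0=(D_j-D_{-j})/2$, and let $D^0u$ be the vector of these central differences along the axes.

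\begin{lemma}\label{lem:forms}
For all $u\in\ell^2(h\Z^d)$,
\begin{gather}
|\fa_h(u)-\ip{AD^0u}{D^0u}|\le c\,(h\|Du\|^2+h^2\|D^2u\|^2),\label{eq:consA}\\
|\ip{Mu}{u}-\ip{wu}{u}|\le c\,(h\|u\|^2+h^2\|Du\|^2),\label{eq:consM}\\
\fa_h(u)\asymp\|Du\|^2,\qquad h^{-2}\ip{Ku}{u}=(1+O(h))\,\fa_h(u),\label{eq:stab}\\
\|D^2u\|\le c\,(h^{-2}\|K'u\|+\|Du\|).\label{eq:ell}
\end{gather}
Moreover, \eqref{eq:model} holds.
\end{lemma}
\begin{proof}
Replacing $b_j$ by $-\kappa_j(x)/2$ changes $\fa_h(u)$ by $O(h)\|Du\|^2$. The new coefficients are even in $j$, and
\[
\tfrac12\big(|D_ju|^2+|D_{-j}u|^2\big)=|D_j^0u|^2+\tfrac14|D_ju+D_{-j}u|^2 .
\]
So we may replace $D_j$ by $D_j^0$, at a cost $ch^2\|D^2u\|^2$. The trigonometric polynomial $\sin(j\cdot\theta)-\sum_aj_a\sin\theta_a$ vanishes to third order at $0$. Hence $D_j^0-j\cdot D^0$ is $h^2$ times a combination of shifted third differences. After one summation by parts, we may replace $D_j^0$ by $j\cdot D^0$ within the error allowed in \eqref{eq:consA}. By (S2), $-\frac12\sum_j\kappa_j\,jj^T=A$, and \eqref{eq:consA} follows.

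Estimate \eqref{eq:consM} follows from $\sum_yM_{xy}=w(x)+O(h)$ and the identity
\[
\ip{Mu}{u}=h^d\sum_{x,y}M_{xy}\big(u(x)^2-\tfrac12(u(x)-u(y))^2\big).
\]

For \eqref{eq:stab}, take smooth even Fourier multipliers with $p_1^2+p_2^2=1$, supported in $|\theta|\le2\sigma$ and in $|\theta|\ge\sigma$ respectively. Their commutators with the $b_j$ are $O(h)$, so
\[
\fa_h(u)=\fa_h(p_1u)+\fa_h(p_2u)+O(h)\|Du\|^2 .
\]
If $\sigma$ is small, \eqref{eq:consA} gives $\fa_h(p_1u)\ge\|Dp_1u\|^2/c$. Since $\|p_2u\|\le ch\|Dp_2u\|$, inequality \eqref{eq:garding} gives the same bound for $p_2u$. This proves the first part of \eqref{eq:stab}. The second part holds because $K-K'$ has entries $O(h)$ and zero row sums.

For a coordinate vector $e$, summation by parts gives
\[
\fa_h(D_eu)=h^{-2}\ip{K'u}{D_e^*D_eu}+O(\|Du\|\,\|D^2u\|).
\]
With \eqref{eq:stab}, this proves \eqref{eq:ell}.

Finally, $\|K'-T_h(\kappa)\|\le ch^2$ and $\|M-T_h(\mu)\|\le ch$, while $T_h(\mu)\ge1/c$ by \eqref{eq:lower}. So \eqref{eq:model} follows from \eqref{eq:stab} and the min-max principle.
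\end{proof}

\begin{proposition}\label{prop:low}
If $h^2\lambda_k$ is smaller than a fixed positive constant, then $k\le d_n$ and
\[
\big|\lambda_k^{(n)}/\lambda_k-1\big|\le c\,(h+h^2\lambda_k).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:stab} we may take $K=K'$. Put $\fa(v)=\int A\nabla v\cdot\nabla v$ and $\|v\|_w^2=\int wv^2$.

\emph{Step 1: moving the boundary.} Let $\varsigma$ be the signed distance to $\partial\Omega$, positive inside, and let $\Omega_{\pm\rho}=\{\varsigma>\mp\rho\}$. In each Lipschitz chart, $\varsigma$ increases at a positive rate in the inward vertical direction. Patching these directions and rescaling, we get a smooth compactly supported field $Y$ such that $x\mapsto x+\rho Y(x)$ maps $\Omega_\rho$ into $\Omega_{-\rho}$ for small $\rho$. This change of variables alters $\fa$ and $\|\cdot\|_w$ by factors $1+O(\rho)$. By domain monotonicity, the Dirichlet eigenvalues of $\Omega_{\pm\rho}$ are $(1+O(\rho))\lambda_k$, uniformly in $k$.

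\emph{Step 2: the upper bound.} Let $\cL_0$ be the same differential operator on $L^2(\R^d,w\,dx)$, and let $\Lambda$ be a large constant. For $v\in H_0^1(\Omega_{-Ch})$ put
\[
\psi=\int_0^1\cos\big(s\Lambda h\sqrt{\cL_0}\big)v\,ds .
\]
Let $u$ be the vector of the averages of $\psi$ over the cubes of side $h$ centered at the nodes. By the finite speed of propagation for the wave equation, $u$ is supported in $X$ if $C$ is large compared with $\Lambda$.

The inequalities $1-y^2/3\le(\sin y/y)^2\le(1+y^2/3)^{-1}$ and the spectral theorem give
\[
\fa(\psi)+\tfrac13\Lambda^2h^2\|\cL_0\psi\|_w^2\le\fa(v),\qquad\|\psi\|_w^2\ge\|v\|_w^2-\tfrac13\Lambda^2h^2\fa(v).
\]
Averaging commutes with differences. So $\|Du\|\le\|\nabla\psi\|$ and $\|D^2u\|\le\|\nabla^2\psi\|$, and Jensen's inequality gives
\[
\ip{AD^0u}{D^0u}\le(1+ch)\int AD^0\psi\cdot D^0\psi .
\]
By Plancherel's theorem, the $a$-th component of $D^0\psi-\nabla\psi$ has the form $\partial_a\rho_a$, with $\|\rho_a\|+h\|\partial_a\rho_a\|\le ch^2\|\nabla^2\psi\|$. Integrating by parts and using \eqref{eq:consA}, we obtain
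\[
\fa_h(u)\le(1+ch)\fa(\psi)+ch^2\|\nabla^2\psi\|^2,
\]
with $c$ independent of $\Lambda$. Elliptic regularity on $\R^d$ gives $\|\nabla^2\psi\|\le c(\|\cL_0\psi\|+\|\nabla\psi\|)$. Hence $\fa_h(u)\le(1+ch)\fa(v)$ for large $\Lambda$. Poincar\'e's inequality on the cubes and \eqref{eq:consM} give
\[
\ip{Mu}{u}\ge(1-ch)\|v\|_w^2-ch^2\fa(v).
\]
Apply these two bounds on the span of the first $k$ eigenfunctions of $\Omega_{-Ch}$. The map $v\mapsto u$ is injective there, so $k\le d_n$. By Step 1 and the min-max principle, $\lambda_k^{(n)}\le(1+ch+ch^2\lambda_k)\lambda_k$.

\emph{Step 3: the lower bound.} Fix $\sigma>0$ with $0\le\sigma K\le1$, and a large integer $m$. For $u$ supported in $X$, put $v=(1-\sigma K)^mu$, where $K$ acts on the whole lattice. The multilinear interpolant $Iv$ belongs to $H_0^1(\Omega_{Ch})$ for some $C$. Since $(1-y)^{2m}(1+2my)\le1$ on $[0,1]$,
\[
\fa_h(v)+2m\sigma h^{-2}\|Kv\|^2\le\fa_h(u).
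\]
Apply Lemma~\ref{lem:forms} both to our scheme and to multilinear finite elements (Example~\ref{ex:spline}). This gives
\[
\fa(Iv)\le(1+ch)\fa_h(v)+ch^{-2}\|Kv\|^2,
\]
with $c$ independent of $m$. For large $m$, therefore, $\fa(Iv)\le(1+ch)\fa_h(u)$.

Moreover, $u-v=Kp(K)u$ for a fixed polynomial $p$. The Cauchy--Schwarz inequality for the form of $K$ gives $|\ip{wu}{u-v}|\le ch^2(\|u\|^2+\|Du\|^2)$. Using \eqref{eq:consM} for both schemes, we get
\[
\|Iv\|_w^2\ge(1-ch)\ip{Mu}{u}-ch^2\fa_h(u).
\]
Apply these bounds on the span of the first $k$ discrete eigenvectors, recalling that $\lambda_k^{(n)}\le2\lambda_k$ by Step 2. Step 1 and the min-max principle give $\lambda_k\le(1+ch+ch^2\lambda_k)\lambda_k^{(n)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BEG} G. Barbarino, S.-E. Ekstr\"om, C. Garoni, D. Meadon, S. Serra-Capizzano, P. Vassalos, \emph{From asymptotic distribution and vague convergence to uniform convergence, with numerical applications}, arXiv:2309.03662.
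\bibitem{B} D. Bianchi, \emph{Analysis of the spectral symbol associated to discretization schemes of linear self-adjoint differential operators}, arXiv:2004.10058 (2020). Our statements and numbering refer to this preprint.
\bibitem{BBGM} J. M. Bogoya, A. B\"ottcher, S. M. Grudsky, E. A. Maximenko, \emph{Eigenvalues of Hermitian Toeplitz matrices with smooth simple-loop symbols}, J. Math. Anal. Appl. 422 (2015).
\bibitem{BBM} J. M. Bogoya, A. B\"ottcher, E. A. Maximenko, \emph{From convergence in distribution to uniform convergence}, arXiv:1509.01836.
\bibitem{BIK} D. Burago, S. Ivanov, Y. Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, arXiv:1301.2222.
\bibitem{Co} R. Courant, \emph{\"Uber die Eigenwerte bei den Differentialgleichungen der mathematischen Physik}, Math. Z. 7 (1920).
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, \emph{Schr\"odinger Operators}, Springer, 1987.
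\bibitem{GS} C. Garoni, S. Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vols. I and II, Springer, 2017 and 2018.
\bibitem{GSE} C. Garoni, H. Speleers, S.-E. Ekstr\"om, A. Reali, S. Serra-Capizzano, T. J. R. Hughes, \emph{Symbol-based analysis of finite element and isogeometric B-spline discretizations of eigenvalue problems: exposition and review}, Arch. Comput. Methods Eng. 26 (2019).
\bibitem{Ho} L. H\"ormander, \emph{The spectral function of an elliptic operator}, Acta Math. 121 (1968).
\bibitem{HER} T. J. R. Hughes, J. A. Evans, A. Reali, \emph{Finite element and NURBS approximations of eigenvalue, boundary-value, and initial-value problems}, Comput. Methods Appl. Mech. Engrg. 272 (2014).
\bibitem{Iv} V. Ivrii, \emph{Microlocal Analysis and Precise Spectral Asymptotics}, Springer, 1998.
\bibitem{KRR} M. Klein, E. Reiss, E. Rosenberger, \emph{Weyl asymptotics for pseudodifferential operators in a discrete setting}, arXiv:2510.11193.
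\bibitem{LER} N. Lamsahel, A. El Akri, A. Ratnani, \emph{IGA Laplace eigenfrequencies distributions and estimations: impact of reparametrization on eigenfrequency behavior}, arXiv:2510.12632.
\bibitem{Se} S. Serra-Capizzano, \emph{Generalized locally Toeplitz sequences: spectral analysis and applications to discretized partial differential equations}, Linear Algebra Appl. 366 (2003).
\bibitem{Ti} P. Tilli, \emph{Locally Toeplitz sequences: spectral properties and applications}, Linear Algebra Appl. 278 (1998).
\bibitem{To} J.-C. Tougeron, \emph{Id\'eaux de fonctions diff\'erentiables}, Springer, 1972.
\bibitem{We} H. F. Weinberger, \emph{Lower bounds for higher eigenvalues by finite difference methods}, Pacific J. Math. 8 (1958).
\bibitem{XZZ} J. Xu, H. Zhang, L. Zikatanov, \emph{On the Weyl's law for discretized elliptic operators}, arXiv:1705.07803.
\bibitem{Zi} L. Zielinski, \emph{Sharp semiclassical estimates for the number of eigenvalues below a totally degenerate critical level}, J. Funct. Anal. 248 (2007).
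\end{thebibliography}

\end{document}
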